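# How Many Edge Types Do Any-Subgroup Equivariant Networks Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An Any-Subgroup Equivariant Network (ASEN) adapts a message-passing network to a permutation group $G\le S_n$ by giving it $G$-invariant edge features. With one edge type for each orbit of $G$ on node pairs, up to $n^2$ types, it can simulate every order-1 $G$-equivariant MLP. We determine how far this vocabulary can shrink without losing that guarantee, for standard message passing on the $n$ given nodes. With unrestricted depth, the worst case over all groups is $(1+o(1))\sqrt n$ types. The lower bound comes from affine planes. There, four types already give exactly the right symmetry group, yet any invariant input with at most $\sqrt n$ types confuses two binary signals that an equivariant linear map separates. Up to a constant factor, little depth is needed. For every group, $O(\sqrt n)$ types suffice with three message-passing layers per linear layer, and $O(\sqrt n\log n)$ suffice with two. With one layer, the worst case is $\Theta(n)$.

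## 1 Introduction

Equivariant networks usually tie their weights according to a single group. Goel et al. (2026) proposed ASEN so that one backbone can serve many groups. Given $G\le S_n$, they label each ordered pair of nodes by its $G$-orbit, embed the labels through a learned table, and pass the result to a message-passing neural network (MPNN). Their Theorem 1 shows that this model approximates every order-1 $G$-equivariant MLP. The table is task-specific and can have $n^2$ entries.

The labels do two jobs: (I) they reduce the symmetry of the backbone to the 2-closure $G^{(2)}$, and (II) they let the backbone compute every $G$-equivariant linear map. The proof of that theorem identifies the two. It asserts that any edge input with automorphism group $G^{(2)}$ takes distinct values on distinct orbits. This holds for the labels that Goel et al. compute, so their theorem stands for those labels. It fails in general, and we show that (II) can cost far more than (I).

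In this work, we ask how many edge types (II) requires. Let $\tau_L(n)$ be the number needed for the worst subgroup of $S_n$, when $L$ message-passing layers may be spent on each linear map. Reusing labels across node orbits easily gives $2n$. To our knowledge, no sublinear bound was known for general groups. We prove the following.

| Layers $L$ per linear map | Lower bound on $\tau_L(n)$ | Upper bound on $\tau_L(n)$ |
|---|---|---|
| $1$ | $n-1$ | $2n$ |
| $2$ | $(1-o(1))\sqrt n$ | $O(\sqrt n\log n)$ |
| $3$ or more | $(1-o(1))\sqrt n$ | $O(\sqrt n)$ |
| unrestricted | $(1-o(1))\sqrt n$ | $\sqrt n+O(n^{0.49})$ |

The bounds concern MPNNs on the original nodes with $G$-invariant edge inputs. They count edge types, and leave the width and weights of the backbone free. Our contributions are:

- We exhibit 2-closed groups for which (I) needs at most four types, while (II) needs $\sqrt n+1$ at any depth and width (Theorem 1).
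- We show that, for every group, all equivariant linear maps are spanned by products of three edge orbits, taken from $O(\sqrt n)$ orbits per pair of node orbits (Theorem 2).
- We show that, with unrestricted depth, no group is asymptotically worse than our example, even in the leading constant (Theorem 3).

## 2 Related Work

**Parameter Sharing.** One parameter per edge orbit describes all equivariant linear maps (Ravanbakhsh et al., 2017; Maron et al., 2019). Ravanbakhsh et al. also give a sparse design for free actions, based on a generating set, and Hume et al. (2026) compute the symmetries realized by sparse designs. Order-1 networks can fail to be universal even for 2-closed groups (arXiv:2612.49868). Our benchmark is the class of order-1 networks itself, for arbitrary actions.

**Graphs with Few Edge Colors.** Job (I) is a classical question. For example, four colors suffice for every 2-closed abelian group (Grech and Kisielewicz, 2019). Our lower bound for (II) uses the standard color refinement argument (Xu et al., 2019; Morris et al., 2019).

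**Association Schemes.** The edge orbits of our example form an *amorphic* scheme, in which every merging of relations gives a scheme again (see van Dam and Muzychuk, 2010). It is well known that merged relations cannot generate such a scheme. Monzillo and Penjić (2023) ask when a single 0/1 matrix generates a commutative scheme, and settle the case of three classes. Van Dam et al. (2024) study the pairs of relations that can be merged. Our "twins" in Appendix B are the analogue of their fusing pairs of idempotents. What we add is a sharp general bound on the number of disjoint 0/1 generators, without assuming commutativity.

**Sampling and Bases of Groups.** Every group of order $n$ has a subset $S$ of size $O(\sqrt n)$ with $SS=G$ (Finkelstein et al., 1988; Kozma and Lev, 1992). For regular actions, this is our two-layer bound without the logarithm. In general, a product of edge orbits is a combination of many orbits, so covering arguments must give way to rank arguments. We borrow importance sampling by leverage scores from Spielman and Srivastava (2011), and use an uncertainty principle in the style of Donoho and Stark (1989).

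## 3 Method

### 3.1 Edge Vocabularies and Completeness

Fix $G\le S_n$ with $n\ge2$. Its orbits on $[n]$ are *node orbits*, denoted $X,Y$. Its orbits on $[n]^2$ are *edge orbits*. We identify an edge orbit $R$ with its 0/1 matrix $A_R$, and write $I_Y$ for the orbit of loops on $Y$. The complex span $\mathcal A$ of the edge orbits is the algebra of equivariant linear maps. Let $\mathcal A_{XY}$ be the span of the edge orbits inside $X\times Y$.

An *edge input* is a matrix $H\in\mathbb R^{n\times n}$ that is constant on edge orbits. Its distinct entries are its *types*. An MPNN on $H$ starts from $h_i=x_i$ and applies layers
$$h_i\leftarrow\phi\Big(h_i,\ \bigoplus_{j\in[n]}\psi(h_i,h_j,H_{ij})\Big),$$
where $\bigoplus$ is any function of a multiset. Our lower bounds allow arbitrary $\phi,\psi,\bigoplus$, including attention, and also allow $G$-invariant positional features. Our upper bounds use no positional features. They need only sum aggregation and polynomial $\phi,\psi$, which MLPs approximate on compact sets.

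We call $H$ **$L$-complete** if $L$-layer MPNNs on $H$ approximate every $G$-equivariant linear map $\mathbb R^n\to\mathbb R^n$ uniformly on compact sets. For $L=\infty$, the depth is unrestricted. Let $\tau_L(G)$ be the least number of types of an $L$-complete input, and let $\tau_L(n)=\max_{G\le S_n}\tau_L(G)$.

By composing approximations, an $L$-complete input simulates an order-1 $G$-MLP with $\ell$ linear layers and continuous activations in $L\ell$ layers. Conversely, a linear map is a one-layer $G$-MLP. So $\infty$-completeness is exactly the conclusion of Theorem 1 of Goel et al. It also implies $\operatorname{Aut}(H)=G^{(2)}$, because an automorphism of $H$ commutes with every MPNN on $H$, and hence with every $A_R$.

### 3.2 Compressing the Vocabulary by Sampling Edge Orbits

We label the edge orbits of each $X\times Y$ separately, reusing labels between different pairs $(X,Y)$. A *label matrix* is the sum of the edge orbits in one $X\times Y$ that share a label. Order the node orbits. For $i\in X$ and $j\in Y$, let $H_{ij}$ encode the label of $(i,j)$ and which of $Y<X$, $Y=X$, $Y>X$ holds. If we use at most $T_=$ labels when $X=Y$ and at most $T_{\ne}$ otherwise, then $H$ has at most $T_=+2T_{\ne}$ types.

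**Light and Heavy Blocks.** Let $\lambda$ range over the complex irreducible representations of $G$. Write $m_\lambda$ for the dimension and $d^X_\lambda$ for the multiplicity in $\mathbb C^X$, so that $\sum_\lambda d_\lambda^Xm_\lambda=|X|$. By Schur's lemma, in suitable orthonormal bases $\mathcal A_{XY}$ consists of all matrices
$$M=\bigoplus_\lambda M_\lambda\otimes I_{m_\lambda},\qquad M_\lambda\in\mathbb C^{d^X_\lambda\times d_\lambda^Y}.$$
Products and adjoints are computed blockwise. We use the inner product $\langle M,M'\rangle=\operatorname{tr}(M^*M')$, with norm $\|\cdot\|_F$, and write $\|\cdot\|$ for the operator norm.

Fix $Y$ and a threshold $\mu>0$. An index $\lambda$ with $d_\lambda^Y\ge1$ is *light* if $m_\lambda\le\mu d^Y_\lambda$, and *heavy* otherwise. Let $\mathcal L_X\subseteq\mathcal A_{XY}$ be the subspace supported on light blocks. Let $z$ be the operator that multiplies each light block by $\sqrt{m_\lambda/d_\lambda^Y}$ and each heavy block by $0$. For an edge orbit $R\subseteq X\times Y$, put
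$$p_R=\frac{|R|}{|X||Y|},\qquad U_R=\frac{\sqrt{|X||Y|}}{|R|}A_R,\qquad \tilde p_R\propto p_R\Big(1+\frac{\|zU_R\|_F^2}{n}\Big).$$
Both $p$ and $\tilde p$ are probability distributions on the edge orbits in $X\times Y$.

For $L\in\{2,3\}$, we maintain a set $S_X$ of selected edge orbits in each $X\times Y$. A *round* with parameters $(\mu,t)$ makes the following independent draws. For each $X$, it adds $t$ samples from $\tilde p$ to $S_X$. It also adds $L-1$ lists of $t$ samples from $p$ on $Y\times Y$ to $S_Y$. Define
$$W_X=\operatorname{span}\{A_1\cdots A_L: A_1\in S_X,\ A_2,\dots,A_L\in S_Y\},\qquad \delta=\sum_X(\dim\mathcal A_{XY}-\dim W_X).$$

> **Algorithm 1: Select edge orbits for the node orbit $Y$**
>
> 1. **Initialize.** Set $S_Y=\{I_Y\}$, and $S_X=\emptyset$ for $X\neq Y$.
> 2. **Sample.** While $\delta>2\sqrt n$, run a round with $\mu=2n/\delta$ and $t=\lceil(n\mu^{L-2})^{1/L}\rceil$. Undo it unless $\delta$ falls to at most $23/24$ of its previous value.
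> 3. **Complete.** While $\delta>0$, add to some $S_X$ an edge orbit in $X\times Y$ that lies outside $W_X$.

## 4 Theoretical Results

We start with the lower bound, then give upper bounds at fixed depth, and finally determine the leading constant. All proofs are in Appendix B.

**Exact Symmetry Does Not Give Expressivity.** Let $q$ be a prime with $q^2\le n$. Identify $q^2$ of the nodes with $\mathbb F_q^2$. Let $G_q$ consist of the maps $u\mapsto cu+b$ with $c\in\mathbb F_q^\times$ and $b\in\mathbb F_q^2$, fixing all other nodes. The edge orbits inside the plane are the loops and one orbit for each of the $q+1$ directions. Averaging along the lines of a given direction is an equivariant linear map.

**Theorem 1.**

(a) *If an edge input for $G_q$ gives two directions the same type, then every MPNN on it has error at least $\frac12(1-\frac1q)$ in the maximum norm on some $x\in\{0,1\}^n$, when the target is the average along one of these directions. Hence $\tau_\infty(G_q)\ge q+1$.*

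(b) *If $n=q^2$ and $q\ge5$, there is an edge input $H$ with four types and $\operatorname{Aut}(H)=G_q$. It is not $\infty$-complete.*

The failure also has a classification form. Suppose the input is a binary image of a uniformly random line, and the task is to report its direction. This task is $G_q$-invariant. The proof of (a) shows that an MPNN with $T$ edge types and an invariant readout succeeds with probability at most $T/(q+1)$.

**Small Vocabularies at Fixed Depth.** With one layer, there is little room for compression.

**Proposition 1.** $n-1\le\tau_1(n)\le2n$.

Further layers can multiply label matrices, which turns completeness into linear algebra.

**Lemma 1.** *Suppose that $\mathcal A$ is spanned by products $C_1\cdots C_L$ of label matrices, in each of which $C_L$ lies in some $\mathcal A_{YY}$. Then the input $H$ of Section 3.2 is $L$-complete, and the simulation is exact.*

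The next lemma says that one round captures a constant fraction of any subspace of the light part.

**Lemma 2.** *Let $L\in\{2,3\}$, and let $t\geq\mu$ be an integer with $t^L\ge n\mu^{L-2}$. Fix a subspace $Z\subseteq\mathcal L_X$. Independently draw one list of $t$ edge orbits in $X\times Y$ from $\tilde p$, and $L-1$ lists of $t$ edge orbits in $Y\times Y$ from $p$. Let $W$ be the span of the products with one factor from each list, in this order. Then*
$$\mathbb E\dim(Z\cap W^\perp)\le\tfrac{11}{12}\dim Z.$$

**Theorem 2.** *For every $G\le S_n$, Algorithm 1 terminates almost surely with $W_X=\mathcal A_{XY}$ for all $X$. Each $S_X$ has size $O(\sqrt n\log n)$ if $L=2$, and $O(\sqrt n)$ if $L=3$. Consequently, with absolute constants,*
$$\tau_2(G)=O(\sqrt n\log n),\qquad\tau_3(G)=O(\sqrt n).$$

**The Sharp Constant.** Algorithm 1 makes no use of the unselected orbits. To reach the constant $1$, we label them at random. The main obstruction that remains is a pair of blocks whose characters differ on only two edge orbits, as happens in the affine plane. We show that $(1+o(1))\sqrt n$ private labels remove almost all such pairs.

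**Theorem 3.** *For every $G\le S_n$, we have $\tau_\infty(G)\le\sqrt n+O(n^{0.49})$, with an absolute constant. Hence $\tau_\infty(n)=(1+o(1))\sqrt n$, and $\tau_L(n)=\Theta(\sqrt n)$ for every $L\ge3$.*

The proofs of Theorems 2 and 3 use $G$ only through the block decomposition and the constant row and column sums of edge orbits. They therefore apply to every coherent configuration. In particular, the adjacency algebra of any association scheme on $n$ points is generated by $\sqrt n+O(n^{0.49})$ of its 0/1 matrices with disjoint supports.

## 5 Conclusion and Future Directions

The simulation guarantee of ASEN survives a reduction from $n^2$ edge types to $O(\sqrt n)$, at the price of tripling the depth. No amount of depth or width brings the worst case below $(1-o(1))\sqrt n$. Checking the automorphism group of a symmetry-breaking input is therefore not enough to certify its expressivity.

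Several questions remain. We do not know whether the logarithm is needed at depth two. We also do not know whether the constant $1$ is attainable at bounded depth, since our proof of Theorem 3 bounds the depth only by $n^2+1$. Our lower bound uses inputs with repeated values, as in token sequences, and does not cover higher-order backbones or auxiliary nodes. Finally, we have not tested how the compressed vocabularies affect training.

## Appendix A: Additional Details of Algorithm 1

We record four facts. Sums over $R$ run over the edge orbits in $X\times Y$.

**1. Norms.** The matrix $A_R$ has row sums $|R|/|X|$ and column sums $|R|/|Y|$. Its operator norm is at most their geometric mean, so $\|U_R\|\le1$. Also $\|z\|^2\le\mu$.

**2. Orthogonality.** The matrices $\sqrt{p_R}\,U_R=A_R/\sqrt{|R|}$ form an orthonormal basis of $\mathcal A_{XY}$. So do the matrix units of the blocks, scaled by $m_\lambda^{-1/2}$. The change of basis is unitary, which gives
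$$\sum_Rp_R\,U_{R,\lambda}[a,b]\,\overline{U_{R,\kappa}[a',b']}=\frac{\mathbf 1[(\lambda,a,b)=(\kappa,a',b')]}{m_\lambda}.\tag{1}$$
In particular, $\sum_Rp_RU_{R,\lambda}FU_{R,\lambda}^*=(\operatorname{tr}F/m_\lambda)I$ for every $d^Y_\lambda\times d_\lambda^Y$ matrix $F$.

**3. The heavy part is small.** Since $d_\lambda^Y<m_\lambda/\mu$ for heavy $\lambda$,
$$\sum_X\sum_{\lambda\text{ heavy}}d^X_\lambda d_\lambda^Y\le\sum_X\frac{|X|}\mu=\frac n\mu.\tag{2}$$

**4. Reweighted samples.** By orthonormality,
$$\sum_Rp_R\|zU_R\|_F^2=\sum_{\lambda\text{ light}}d_\lambda^Xd_\lambda^Y\frac{m_\lambda}{d^Y_\lambda}\le n.$$
So the normalizing constant of $\tilde p$ is at most $2$. For $R\sim\tilde p$, define $b=\sqrt{p_R/\tilde p_R}\,zU_R\in\mathcal L_X$. Then
$$\|b\|^2\le2\mu,\qquad\|b\|_F^2\le2n,\qquad\mathbb E\,|b\rangle\langle b|=z^2.\tag{3}$$
Here $|b\rangle\langle b|$ is the operator $M\mapsto\langle b,M\rangle b$ on $\mathcal L_X$. By (1), for $F\in\mathcal A_{YY}$ and light $\lambda$,
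$$\mathbb E\,(bFb^*)_\lambda=\frac{\operatorname{tr}F_\lambda}{d_\lambda^Y}\,I.\tag{4}$$

## Appendix B: Proofs

### Proof of Theorem 1

(a) Let $x$ be the indicator of a line $\ell$. Partition the nodes into $\ell$, the rest of the plane, and one singleton for each fixed node. For a type $e$, let $r_e$ be the number of directions of that type. Let $\epsilon_e=1$ if the direction of $\ell$ has type $e$, and $\epsilon_e=0$ otherwise. For a point $i$ of the plane, the numbers of points $j\ne i$ with $H_{ij}=e$ are:

| | $j\in\ell$ | $j\in\mathbb F_q^2\setminus\ell$ |
|---|---|---|
| $i\in\ell$ | $\epsilon_e(q-1)$ | $(r_e-\epsilon_e)(q-1)$ |
| $i\notin\ell$ | $r_e-\epsilon_e$ | $r_e(q-1)-(r_e-\epsilon_e)$ |

Since $G_q$ is transitive on the plane, all loops in the plane have the same type. For the same reason, the types between a fixed node and a point of the plane do not depend on the point, and invariant positional features are constant on the plane. By induction on the layer, the hidden states are constant on each cell of the partition, and their values depend on $\ell$ only through the type of its direction.

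Let $\ell,\ell'$ be distinct lines through the origin whose directions share a type. Every MPNN has the same output at the origin on the two indicators. The average along the direction of $\ell$ takes the values $1$ and $1/q$ there. One of the two errors is therefore at least $\frac12(1-\frac1q)$.

(b) Give the directions $(1,0)$, $(0,1)$, $(1,1)$ the types $1,2,3$, and give all other pairs type $0$. Clearly $G_q\le\operatorname{Aut}(H)$. An automorphism preserves types $1$ and $2$, so it has the form $(u_1,u_2)\mapsto(f(u_1),g(u_2))$. It preserves type $3$, so
$$f(u_1+1)-f(u_1)=g(u_2+1)-g(u_2)\quad\text{for all }u_1,u_2.$$
Both sides thus equal a constant $c\ne0$. As $q$ is prime, the map is $u\mapsto cu+b$. Finally, $q-2\ge2$ directions have type $0$, so (a) applies. ∎

### Proof of Proposition 1

For the lower bound, let $G$ be the cyclic shifts of $\mathbb Z_n$. Suppose $H_{0a}=H_{0b}$ for distinct nonzero $a,b$. On the indicators of $a$ and of $b$, node $0$ has the same state and receives the same multiset of messages. The equivariant map $x\mapsto(x_{i+a})_i$ separates these inputs at node $0$. Thus $n-1$ types are needed.

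For the upper bound, each $X\times[n]$ contains at most $n$ edge orbits, since each of them meets a given row. Label them injectively by $[n]$, and append one bit recording whether $Y<X$. Node $i\in X$ sums $(x_j,1)$ separately over each type. The number of $j$ whose bit is set identifies $X$. The other sums give $(A_Rx)_i$ for all $R\subseteq X\times[n]$. The update takes the required linear combination. ∎

### Proof of Lemma 1

In the first layer, node $i\in X$ counts the nodes $j$ whose type records $Y<X$. This count identifies $X$, and is kept in all later layers. The node also sums $x_j$ over each type recording $Y=X$. It thereby obtains $(Cx)_i$ for every label matrix $C$ that lies in some $\mathcal A_{YY}$, the value being zero unless $Y=X$.

In later layers, the message function sees the node orbits of both endpoints and the label. It thus knows $C_{ij}$ for every label matrix $C$. If each node $j$ holds $(wx)_j$ for a product $w$, then summing the messages $C_{ij}(wx)_j$ gives $(Cwx)_i$. After $L$ layers, all the products in the hypothesis have been computed. The last update takes a linear combination of them, whose coefficients can be chosen real because all the matrices are real.

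Types and counts take finitely many values. By interpolation, all these functions can be taken polynomial, and the same holds in Proposition 1. ∎

### Proof of Lemma 2

We build a positive semidefinite operator on $\mathcal L_X$ from the sampled products, and bound its first two moments. If $\bar V$ is the average of $t$ independent copies of a Hermitian random operator $V$, then
$$\mathbb E\bar V^2\preceq(\mathbb EV)^2+\tfrac1t\,\mathbb EV^2.\tag{5}$$

For an edge orbit $R\subseteq Y\times Y$, let $K_R$ be the operator $M\mapsto MU_R$ on $\mathcal L_X$. It has norm at most $1$ and commutes with $z$. Define the positive linear map $\Phi(P)=\sum_Rp_RK_RPK_R^*$. Since the matrices $\sqrt{p_R}\,U_R$ form an orthonormal basis of $\mathcal A_{YY}$,
$$\Phi(|M\rangle\langle M|)\,M'=M\sum_Rp_R\langle U_R,M^*M'\rangle U_R=MM^*M'.\tag{6}$$
So $\Phi(|M\rangle\langle M|)$ is left multiplication by $MM^*$. With (3) and (4), this gives $\Phi(z^2)=I$.

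Let $b_1,\dots,b_t$ be the reweighted samples from the first list. Let $U_u$ and $K_u$ correspond to the second list, and $K'_u$ to the third list when $L=3$. Set
$$P_1=\frac1t\sum_u|b_u\rangle\langle b_u|,\qquad P_2=\frac1t\sum_uK_uP_1K_u^*,\qquad P_3=\frac1t\sum_uK'_u\,zP_2z\,K_u'^*.$$
Then $\mathbb EP_1=z^2$ and $\mathbb EP_2=\mathbb EP_3=I$.

**One factor.** By (3) and (5),
$$\mathbb EP_1^2\preceq z^4+\frac{2n}tz^2\preceq\Big(\mu+\frac{2n}t\Big)z^2.$$

**Two factors.** Apply (5) conditionally on $P_1$. Since $(K_RP_1K_R^*)^2\preceq K_RP_1^2K_R^*$,
$$\mathbb EP_2^2\preceq\mathbb E\big[\Phi(P_1)^2\big]+\tfrac1t\Phi(\mathbb EP_1^2).$$
By (6), $\Phi(P_1)$ is left multiplication by $\frac1t\sum_ub_ub_u^*$. We have $\mathbb E\,bb^*=I$ on light blocks, and $(bb^*)^2\preceq2\mu\,bb^*$. So (5) bounds the first term by $(1+2\mu/t)I\preceq3I$. Using $\mu\le t$ in the second term as well,
$$\mathbb EP_2^2\preceq\big(4+2n/t^2\big)I.\tag{7}$$
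If $L=2$, then $t^2\ge n$, and this is at most $6I$.

**Three factors.** Apply (5) conditionally on $P_2$. Since $\|K_Rz\|^2\le\mu$,
$$\mathbb EP_3^2\preceq\mathbb E\big[\Phi(zP_2z)^2\big]+\tfrac\mu t\,\Phi\big(z\,\mathbb E[P_2^2]\,z\big).$$
By (7), the second term is at most $(4\mu/t+2n\mu/t^3)I\preceq6I$.

By (6), $\Phi(zP_2z)$ is left multiplication by $\frac1t\sum_ub_uFb_u^*$, where
$$F=\frac1t\sum_v(zU_v)(zU_v)^*\in\mathcal A_{YY}$$
is independent of the $b_u$. Fix a light $\lambda$ and write $d=d_\lambda^Y$. By (1), each summand of $F_\lambda$ has mean $I$, and it has norm at most $\mu$. So (5) gives $\mathbb EF_\lambda^2\preceq2I$.

Now condition on $F$, and use (4), (5) and $(bFb^*)^2\preceq2\mu\,bF^2b^*$. The conditional second moment of the $\lambda$-block of $\frac1t\sum_ub_uFb_u^*$ is at most
$$\Big[\Big(\frac{\operatorname{tr}F_\lambda}{d}\Big)^2+\frac{2\mu}t\cdot\frac{\operatorname{tr}F_\lambda^2}{d}\Big]I\preceq3\,\frac{\operatorname{tr}F_\lambda^2}{d}\,I.$$
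Its expectation is at most $6I$. Hence $\mathbb EP_3^2\preceq12I$.

**From moments to rank.** In both cases, $\mathbb EP_L=I$ and $\mathbb EP_L^2\preceq12I$. Moreover, $P_L$ is a combination with positive coefficients of the operators $|z^{L-1}w\rangle\langle z^{L-1}w|$, where $w$ runs over the sampled products.

The operator $z$ is self-adjoint and invertible on $\mathcal L_X$. Let $Q$ be the compression of $P_L$ to $z^{1-L}Z$. Then
$$\ker Q=z^{1-L}(Z\cap W^\perp),\qquad\mathbb E\operatorname{tr}Q=\dim Z,\qquad\mathbb E\operatorname{tr}Q^2\le12\dim Z.$$
The function $y/6-y^2/144$ vanishes at $0$ and never exceeds $1$. Applying it to the eigenvalues of $Q$ gives
$$\mathbb E\operatorname{rank}Q\ge\tfrac16\,\mathbb E\operatorname{tr}Q-\tfrac1{144}\,\mathbb E\operatorname{tr}Q^2\ge\tfrac1{12}\dim Z.\qquad∎$$

### Proof of Theorem 2

Every edge orbit in $[n]\times Y$ meets a given column, so initially $\delta\le n$. In Step 2 we have $\mu<\sqrt n$. This implies $t\ge\mu$, so Lemma 2 applies.

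Let $Z_X=W_X^\perp\cap\mathcal L_X$. By (2),
$$\sum_X\dim Z_X\ge\delta-n/\mu=\delta/2.$$
If a round adds a space $W$ to $W_X$, then $\dim W_X^\perp$ drops by at least $\dim Z_X-\dim(Z_X\cap W^\perp)$. By Lemma 2 and linearity of expectation, the expected drop in $\delta$ is at least $\delta/24$. So a round is kept with positive probability.

There are $O(\log n)$ kept rounds, and each adds at most $3t$ orbits to each $S_X$. For $L=2$, we have $t=\lceil\sqrt n\,\rceil$, which gives $O(\sqrt n\log n)$ orbits. For $L=3$, the successive values of $\mu$ grow by a factor of at least $24/23$ and stay below $\sqrt n$. The values $(n\mu)^{1/3}$ are thus dominated by a geometric series with sum $O(\sqrt n)$.

Since $I_Y\in S_Y$, each orbit added in Step 3 enters $W_X$ and lowers $\delta$. That step adds at most $2\sqrt n$ orbits.

Run the algorithm for every $Y$. In each $X\times Y$, give the selected orbits private labels and all others one common label. Lemma 1 finishes the proof. ∎

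### Twins

Fix $Y$, and consider the edge orbits in $Y\times Y$ and the indices $\lambda$ with $d_\lambda:=d_\lambda^Y\ge1$. Let $k_R=|R|/|Y|$, so that $\sum_Rk_R=|Y|$ and $U_R=A_R/k_R$. Define the *character* $\chi_\lambda(R)=\operatorname{tr}A_{R,\lambda}$. On functions of edge orbits, use the inner product $(f,g)=\sum_R\overline{f(R)}g(R)/k_R$, with norm $\|\cdot\|_k$. By (1) and $\|U_R\|\le1$, distinct characters are orthogonal, and
$$\|\chi_\lambda\|_k^2=|Y|\,d_\lambda/m_\lambda,\qquad|\chi_\lambda(R)|\le d_\lambda k_R.\tag{8}$$

Distinct indices $\lambda,\kappa$ are *twins* if $\chi_\lambda-\chi_\kappa=\gamma(\mathbf 1_R-\mathbf 1_{R'})$ for a scalar $\gamma$ and two edge orbits $R,R'$. An edge orbit *separates* $\lambda$ from $\kappa$ if the two characters differ on it. Given an integer $D\ge4$, call $\lambda$ *crowded* if it has at least $D$ twins $\kappa$ with $\|\chi_\kappa\|_k\le\|\chi_\lambda\|_k$.

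**Lemma 3.** *There is a set of at most $\sqrt{|Y|}/(1-2/D)$ edge orbits such that each crowded index is separated from all its twins by a member of the set.*

*Proof.* Let $\lambda$ be crowded, with twins $\kappa_1,\dots,\kappa_r$. Write $\chi=\chi_\lambda$ and $\Delta_a=\chi-\chi_{\kappa_a}$. By orthogonality,
$$(\Delta_a,\Delta_b)=\|\chi\|_k^2>0\qquad(a\ne b).$$
So the two-element supports of the $\Delta_a$ intersect pairwise. They are distinct because the $\Delta_a$ are linearly independent. Four or more distinct, pairwise intersecting two-element sets share an element. Call this orbit $R$ the *center* of $\lambda$. It separates $\lambda$ from all its twins, so it remains to count the centers.

Write $\Delta_a=\gamma_a(\mathbf 1_R-\mathbf 1_{R_a})$, with the $R_a$ distinct. Then $\bar\gamma_a\gamma_b=k_R\|\chi\|_k^2$ for all $a\ne b$. Since $r\ge3$, all $\gamma_a$ have a common value $\gamma$, and $|\gamma|^2=k_R\|\chi\|_k^2$.

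The identity $(\Delta_a,\chi)=\|\chi\|_k^2$ now shows that, for a single scalar $\theta$,
$$\chi(R)=\gamma+k_R\theta,\qquad\chi(R_a)=k_{R_a}\theta\quad\text{for all }a.$$
Also $\|\chi_{\kappa_a}\|_k^2=\|\Delta_a\|_k^2-\|\chi\|_k^2=|\gamma|^2/k_{R_a}$. As $\lambda$ is crowded, at least $D$ of the $R_a$ therefore satisfy $k_{R_a}\ge k_R$. It follows that
$$\frac{|\gamma|^2}{k_R}=\|\chi\|_k^2\ge\frac{|\gamma+k_R\theta|^2}{k_R}+Dk_R|\theta|^2\ge\frac{|\gamma|^2}{k_R}-2|\gamma||\theta|+Dk_R|\theta|^2.$$
Thus $k_R|\theta|\le2|\gamma|/D$, and so $|\chi(R)|\ge(1-2/D)|\gamma|$. Combining this with (8) gives the uncertainty inequality
$$d_\lambda m_\lambda k_R\ge(1-2/D)^2\,|Y|.$$

Suppose there are $c$ distinct centers, and choose one crowded index for each. Summing over these pairs and applying Cauchy–Schwarz,
$$c\,(1-2/D)\sqrt{|Y|}\le\sum\sqrt{d_\lambda m_\lambda k_R}\le\Big(\sum_\lambda d_\lambda m_\lambda\Big)^{1/2}\Big(\sum_Rk_R\Big)^{1/2}=|Y|.\qquad∎$$

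### Proof of Theorem 3

We use two standard results.

- *Density theorem.* A unital subalgebra of $\bigoplus_\lambda\mathbb C^{d_\lambda\times d_\lambda}$ is the whole algebra if the modules $\mathbb C^{d_\lambda}$ are simple and pairwise non-isomorphic over it.
- *Schwartz–Zippel lemma* (Schwartz, 1980). A nonzero polynomial of total degree $e$ vanishes with probability at most $e/s$ when its variables are independent and uniform on a set of size $s$.

We may assume that $n$ is large. Set
$$\mu=n^{0.44},\quad t=\lceil n^{0.48}\rceil,\quad N=n/\mu=n^{0.56},\quad s=\lceil n^{0.24}\rceil,\quad T=s^2,\quad D=\lceil n^{0.25}\rceil.$$
Give each edge orbit an independent uniform label $(\alpha_R,\beta_R)\in[s]^2$. A *class sum* is a label matrix of this random labeling. To *isolate* an orbit is to replace its label by a private one. Whichever orbits we isolate, the span of the final label matrices contains all isolated orbits and all class sums. We isolate enough orbits for the label matrices to generate $\mathcal A$, treating each $Y$ in turn.

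**Step 1: light blocks.** Start as in Algorithm 1 with $L=3$, but keep $(\mu,t)$ fixed. Lemma 2 applies, since $t\ge\mu$ and $t^3\ge n\mu$. At each stage, some outcome of a round reduces $\sum_X\dim(W_X^\perp\cap\mathcal L_X)$ to at most $11/12$ of its value. After $O(\log n)$ such rounds, this sum is zero, so each $W_X$ projects onto $\mathcal L_X$.

Isolate the selected orbits, including $I_Y$. This costs $O(n^{0.48}\log n)$ labels in each $X\times Y$, and the selection does not depend on the random labels. Let $\mathcal B_0$ be the algebra generated by $S_Y$. It maps onto the direct sum of the light blocks of $\mathcal A_{YY}$. The light modules are therefore simple over $\mathcal B_0$, and their traces on $\mathcal B_0$ are distinct.

**Step 2: making heavy modules simple.** Let $\lambda$ be heavy, and put $d=d_\lambda^Y$. Summing over $R\subseteq Y\times Y$, define
$$M=\sum_R\alpha_RA_{R,\lambda},\qquad M'=\sum_R\beta_RA_{R,\lambda}.$$
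These are $\lambda$-blocks of linear combinations of class sums. Consider the determinant of the $d^2$ matrices $M^aM'^b$ for $0\le a,b<d$, viewed as vectors. It is a polynomial of degree at most $d^3$ in $(\alpha,\beta)$.

This polynomial is nonzero. Indeed, over $\mathbb C$ the pair $(M,M')$ takes all values, and the determinant is nonzero when $M$ is diagonal with distinct entries and $M'$ is a cyclic shift. So the class sums make the module simple, except with probability at most $\min(1,d^3/s)\le d\,s^{-1/3}$.

In the exceptional case, we isolate at most $4d$ orbits. Fix $v\ne0$, and choose $d$ orbits for which the vectors $A_{R,\lambda}v$ form a basis. A matrix commuting with these blocks is determined by its value on $v$, so their commutant has dimension at most $d$. While the commutant contains a non-scalar matrix, add an orbit whose block does not commute with it. This happens fewer than $d$ times. Finally, add the transposes of all chosen orbits. Their blocks form a family that is closed under adjoints and has scalar commutant, so the module is simple.

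By (2), the expected cost of this step is at most
$$4s^{-1/3}\sum_{\lambda\text{ heavy}}(d^Y_\lambda)^2\le4Ns^{-1/3}\le4n^{0.48}.$$

**Step 3: making modules non-isomorphic.** Only pairs whose traces agree on $\mathcal B_0$ need attention. Such a pair contains a heavy index, and each heavy index is paired with at most one light index. By (2), there are at most $N$ heavy indices. So all these pairs lie in a set $\Lambda$ of at most $2N$ indices, which does not depend on the random labels.

Isolate the orbits from Lemma 3, at a cost of $\sqrt n+O(n^{0.25})$. At most $2ND$ twin pairs in $\Lambda$ remain unseparated. To see this, charge each such pair to an endpoint whose character has the larger norm. That endpoint is not crowded, so it receives fewer than $D$ charges.

Say that a pair *fails* if $\Delta=\chi_\lambda-\chi_\kappa$ sums to zero on every class of the random labeling. A pair that does not fail has different traces on some class sum, so its modules are non-isomorphic. A twin pair fails with probability $1/T$. Any other pair with $|\operatorname{supp}\Delta|\le2$ never fails.

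Suppose $|\operatorname{supp}\Delta|\ge3$. Choose three orbits in the support, and condition on the labels of all other orbits. Let $B$ be the set of labels at which those other orbits have nonzero $\Delta$-sum. Failure requires $|B|\le3$. It also requires that any label outside $B$ taken by one of the three orbits is taken by at least two of them. There are at most $27+T+9T\le37T$ such assignments. So the pair fails with probability at most $37/T^2$.

For each unseparated pair in $\Lambda$ that fails, isolate one separating orbit. The expected cost is at most
$$\frac{2ND}{T}+\frac{37(2N)^2}{T^2}=O(n^{0.33}).$$
By the density theorem, the label matrices in $Y\times Y$ now generate $\mathcal A_{YY}$.

**Step 4: distinct node orbits.** Let $X\ne Y$. Once $\mathcal A_{XX}$ and $\mathcal A_{YY}$ are generated, a single matrix in $\mathcal A_{XY}$ with nonzero $\lambda$-block yields that entire block, by multiplication on both sides. Step 1 provides such a matrix for every light $\lambda$ with $d^X_\lambda\ge1$.

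For each of the at most $N$ heavy indices with $d^X_\lambda\ge1$, fix an orbit $R\subseteq X\times Y$ with $A_{R,\lambda}\ne0$. Given the other labels, at most one label for $R$ makes the $\lambda$-blocks of all class sums vanish. If this happens, isolate $R$. The expected cost is at most $N/T\le n^{0.08}$.

**Step 5: counting.** In each $X\times Y$, fix random labels whose total cost is at most its expectation. Including the $T$ random labels, we have used
$$T_=\le\sqrt n+O(n^{0.48}\log n),\qquad T_{\ne}=O(n^{0.48}\log n).$$
The label matrices generate $\mathcal A$. The span of their products of length at most $\ell$ grows strictly with $\ell$ until it equals $\mathcal A$, so length $n^2$ suffices. Pad each product on the right with copies of the appropriate $I_Y$ to length $n^2+1$. Lemma 1 then gives
$$\tau_\infty(G)\le T_=+2T_{\ne}\le\sqrt n+O(n^{0.49}).$$

Finally, by the prime number theorem, the largest prime $q\le\sqrt n$ is $(1-o(1))\sqrt n$. Theorem 1 gives $\tau_L(n)\ge\tau_\infty(n)\ge(1-o(1))\sqrt n$ for every $L$. Together with Theorem 2, this proves the remaining claims. ∎
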